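# Machine allocation in lightly loaded re-entrant networks with non-exponential processing times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal analysis distributes a given number of machines optimally over an open network with exponential processing times. We ask whether any other processing time distribution has this property. Fix a non-exponential distribution on $(0,\infty)$ with finite third moment, used up to scale at every workstation. We show that the mean waiting time can be proportional, with arbitrarily small relative error, to any prescribed positive function of which of $n$ designated workstations have more than one machine. The network has one product, a long re-entrant route and light Poisson traffic, and up to a prescribed number of its other workstations may also receive extra machines. Hence, among distributions on $(0,\infty)$ with finite third moment, only the exponential guarantees monotonicity of the work-in-process, its convexity, or the optimality of marginal analysis. For each of the others, minimizing the mean waiting time in multi-product networks is NP-hard, even within any constant factor.

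**Keywords:** Manufacturing networks, marginal analysis, server allocation, queueing network, light traffic, computational complexity

## 1. Introduction

A planner who has a few machines to install will usually place them one at a time, each where it reduces congestion most. Boxma, Rinnooy Kan and van Vliet (1990) studied this rule, marginal analysis, for open networks in which products follow deterministic routes and may revisit workstations. They considered two problems:

(a) to reach a target level of work-in-process (WIP) at minimal cost, the server allocation problem (SA);

(b) to minimize the WIP with a given number of machines, the server reallocation problem (SR).

For exponential processing times they proved that the rule yields undominated allocations for (SA) and optimal ones for (SR). They also observed that real processing times are often not exponential, and expected convexity, and with it marginal analysis, to carry over.

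This suggests a converse question. *For which processing time distributions is marginal analysis valid when it is applied to the true WIP?* One might expect the answer to include distributions with little variability, or those with coefficient of variation one. One might at least expect a performance guarantee for distributions close to the exponential.

We show that, among positive distributions with finite third moment, the exponential is the only one. For every other such distribution, the mean waiting time can depend in an essentially arbitrary way on which of $n$ workstations get a second machine (Theorem 1). One extra machine can multiply it by a thousand. Marginal analysis can miss its minimum by any factor (Theorem 2). With several product types, so can every polynomial algorithm, unless P = NP (Theorem 3). All this holds even if the distribution shares its first hundred moments with the exponential.

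These are worst-case results. Our networks are very large, re-entrant and lightly loaded. The statements on monotonicity, convexity and optimality concern the WIP itself. The statements on ratios of congestion concern its waiting part, which is the only part that an allocation can influence.

The mechanism is as follows. With exponential times, two products that meet delay each other equally on average. With any other distribution there are two routes for which they do not. By revisiting workstations we turn this small asymmetry into a drift, which draws successive products together or pushes them apart at a rate set by the allocation.

Section 2 discusses earlier work. Section 3 describes the model and establishes the asymmetry. Section 4 constructs networks with a prescribed waiting time, and Section 5 applies them to (SA) and (SR). Section 6 lists what remains open.

## 2. Review of the literature

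Marginal analysis for separable convex problems was developed by Fox (1966). Convexity of the mean wait in the number of servers was proved by Dyer and Proll (1977) for the M/M/$m$ queue, and by Weber (1980) for the G/GI/$m$ queue. Thus, for workstations that do not feed each other, marginal analysis is valid for every distribution. In exponential networks separability follows from the product form (Kelly, 1979).

Frenk, Labbé, van Vliet and Zhang (1994) improved the algorithms for (SA). Van Vliet and Rinnooy Kan (1991) treated general processing times by parametric decomposition (Whitt, 1983); see also the survey by Bitran and Morabito (1994). That approach optimizes a two-moment approximation of the WIP, whereas we study the exact WIP.

It is known that exponentiality is needed for particular structural properties. For example, a nontrivial M/G/1 queue with unlimited waiting room has renewal output only if service is exponential (Disney, Farrell and de Morais, 1973). Such results remove the usual proof of separability, but do not show that marginal analysis fails.

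The closest earlier results are counterexamples for specific distributions. Harchol-Balter and Wolfe (1995) found a network with fixed routes in which constant service times give a larger mean delay than exponential ones. Harchol-Balter (1995) studied the same comparison in light traffic. Bramson (1994) showed that faster service can destabilize a first-come-first-served network, using mean service times that differ between visits to a workstation. Here all visits to a workstation have the same distribution. We know of no earlier result that covers every non-exponential distribution in our class, or that realizes an arbitrary dependence on the allocation.

We borrow three standard ideas. The first is the reduction of light traffic to the interaction of two customers (Wolff, 1982; Reiman and Simon, 1989). The second is the approximation of a Markov chain by a differential equation (see Darling and Norris, 2008). The third is the processor-sharing limit of round-robin service (Kleinrock, 1967). The versions that we need are proved below.

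## 3. Analysis of the network

Throughout, $G$ is a distribution on $(0,\infty)$ with mean 1, variance $\sigma^2$ and finite third moment, and $S$ has distribution $G$.

A *$G$-network* has $J$ workstations. Workstation $j$ has $m_j\ge1$ identical machines and an unlimited buffer, and serves in order of arrival. Simultaneous arrivals are ordered by independent uniform labels attached to the operations. Each operation at $j$ takes a time distributed as $\theta_jS$.

There are finitely many product types, each with Poisson arrivals and a fixed route. A route may revisit a workstation, but not in two successive stages. All arrival processes and processing times are independent. The arrival rates and the $\theta_j$ are rational.

Let $\lambda$ be the total arrival rate and $X$ the total processing time of a random product. The network is *lightly loaded* if $\rho=\lambda EX\le 1/2$. Every product has value 1 at every workstation, so the WIP is

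$$L(m)=\rho+Q(m),$$

where $Q(m)$ is the mean number of waiting products. By Little's law, $Q(m)/\lambda$ is the mean total waiting time of a product. We write

$$x_j=1\ \text{ if } m_j=1,\qquad x_j=0\ \text{ if } m_j\ge2 .$$

Let two products, with types drawn independently in proportion to the arrival rates, enter an otherwise empty network at times $0$ and $y>0$. Denote their total processing times by $X_1,X_2$ and their total waiting times by $W_1,W_2$. One waits only while the other is being processed, so

$$W_1+W_2\le (X_1+X_2)\,1\{X_1>y\}. \tag{3.1}$$

Put

$$q(m)=\int_0^\infty E(W_1+W_2)\,dy .$$

Then $q(m)\le 2EX^2$, and $q(m)$ depends on $m$ only through $x$.

**Lemma 1.** *A lightly loaded network is stable under every allocation, and*

$$|Q(m)-\lambda^2q(m)|\le 27\lambda^3EX^3 .$$

**Proof.** While the network is not empty, its total remaining work decreases at rate at least 1. It is therefore empty whenever the M/G/1 queue with the same arrivals and service times $X$ is empty. The busy cycles of that queue are regeneration cycles. Hence $Q=\lambda(1-\rho)EW$, where $W$ is the total waiting time in the network during a cycle.

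Let the M/G/1 busy period have length $\tau$ and contain $\nu$ products. Let $W'$ be the waiting time that its first product and the next arrival would incur if no others arrived. Then $W=W'$ if $\nu\le2$, and both always lie in $[0,(\nu-1)\tau]$. So

$$|EW-EW'|\le E[(\nu-1)\tau]-E[\tau;\nu=2].$$

Decomposition into sub-busy periods gives

$$E[(\nu-1)\tau]=\lambda EX^2\,E\nu+\rho E[\nu\tau]+\lambda^2EX^2\,E\nu\, E\tau .$$

With $E\nu=1/(1-\rho)$ and $E\tau=EX/(1-\rho)$, this yields

$$E[(\nu-1)\tau]=\frac{\lambda EX^2}{(1-\rho)^3}+\frac{\lambda (EX)^2}{(1-\rho)^2}\le\lambda EX^2+\lambda(EX)^2+20\lambda^2EX^3 .$$

On the other hand,

$$E[\tau;\nu=2]=E\big[(X_1+X_2)\lambda X_1e^{-\lambda(X_1+X_2)}\big]\ge\lambda EX^2+\lambda(EX)^2-4\lambda^2EX^3 .$$

By (3.1), $EW'=\int_0^\infty\lambda e^{-\lambda y}E(W_1+W_2)\,dy$ differs from $\lambda q$ by at most $\lambda^2EX^3$. Thus $|EW-\lambda q|\le25\lambda^2EX^3$. The lemma follows, since $\rho q\le2\lambda EX^3$. □

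We now study two products alone in the network. Their *gap* at a point of the route is the time at which product 2 passes that point minus the time at which product 1 does.

A *delay line* of rational length $t$ is a series of $\ell$ new workstations, each with mean processing time $t/\ell$. Its total processing time has mean $t$ and variance $\sigma^2t^2/\ell$.

For two routes $A$ and $B$, let product 1 start $A$ at time 0 and product 2 start $B$ at time $y$, and define

$$b(A,B)=\int_{-\infty}^{\infty}E(W_2-W_1)\,dy .$$

This is a function of $x$. Interchanging the products gives

$$b(B,A)=-b(A,B),\qquad b(A,A)=0. \tag{3.2}$$

The next lemma is the only place where non-exponentiality is used directly.

**Lemma 2.** *Let $G$ be non-exponential and let $\theta_1=\dots=\theta_n=1$. Let $g$ be a multilinear polynomial in $x_1,\dots,x_n$ without terms of degree 0 or 1. There are a constant $c>0$ and a random pair of routes $(A,B)$, taking finitely many values, such that $c\,E\,b(A,B)=g(x)$ under every allocation.*

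**Proof.** Let the products reach a workstation with $\theta_j=1$ with gap $y$, and let their processing times there be $S_1,S_2$. With two or more machines they leave with gap $y+S_2-S_1$. With one machine they leave with gap $(y-S_1)^++S_2$ if $y>0$, and symmetrically if $y<0$.

Call these transition kernels $P_0$ and $P_1$, and put $D=P_1-P_0$. The two outcomes differ only if a product waits, and then both are at most $S_1+S_2$ in absolute value. Hence $D(y,\cdot)$ has total variation at most $2P(S>|y|)$, and its absolute first moment is bounded in $y$. Its first moment is the expected value of $W_2-W_1$ at a single machine, namely

$$h(y)=\operatorname{sign}(y)\,E(S-|y|)^+ .$$

Consider the finite signed measure $\beta_1=\int D(y,\cdot)\,dy$. The kernel $P_0$ preserves Lebesgue measure. The map $y\mapsto(y-S_1)^+$ takes Lebesgue measure on $(0,\infty)$, on average, to itself plus a unit mass at 0. Therefore

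$$\beta_1(dz)=G(dz)-(1-G(z))\,dz\qquad(z>0).$$

This vanishes only if $G(z)=1-e^{-z}$. So $\beta_1\ne0$.

Suppose a finite signed measure $\beta_s\neq0$ has been constructed, and put $\psi(t)=\int h(y+t)\,\beta_s(dy)$. The Fourier transform of $h$ is

$$2i\,\omega^{-2}E(\omega S-\sin\omega S),$$

which is nonzero for $\omega\ne0$. Hence $\psi$ is not almost everywhere zero. It is bounded, and continuous outside a countable set. So $\psi(t_0)\ne0$ at some point of continuity $t_0\neq0$.

Send product 2 (if $t_0>0$) or product 1 (if $t_0<0$) through a private delay line, and let $\pi_s$ be the distribution of the resulting change of the gap. We can concentrate $\pi_s$ so closely around $t_0$ that $\int\psi\,d\pi_s\ne0$. Put $\beta_{s+1}=(\beta_s*\pi_s)D$. Its first moment is

$$\int h\,d(\beta_s*\pi_s)=\int\psi\,d\pi_s\ne0, \tag{3.3}$$

so $\beta_{s+1}\neq0$ and the construction can be continued.

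Take any $r\ge2$ of the $n$ workstations, say $1,\dots,r$. Let $A$ and $B$ both visit them in this order. Between workstations $s$ and $s+1$, insert the $s$-th delay line in the appropriate route.

Let $\mu_s$ be the measure of the gap on arrival at $s$ when $y$ has Lebesgue measure $\mu_1$. Then

$$\mu_{s+1}=\big(\mu_s(P_0+x_sD)\big)*\pi_s,\qquad b(A,B)=\sum_{s=1}^r x_s\int h\,d\mu_s .$$

Here $\mu_s-\mu_1$ is a finite signed measure that is multilinear in $x_1,\dots,x_{s-1}$ and vanishes at $x=0$. Also $\int h\,d\mu_1=0$. So $b(A,B)$ is a multilinear polynomial in $x_1,\dots,x_r$ without terms of degree 0 or 1. Its coefficient of $x_1\cdots x_r$ is (3.3) with $s=r-1$, which is nonzero.

By induction on the degree, $g$ is a linear combination of such polynomials. By (3.2) we may take the coefficients positive; if $g=0$, use one pair and its reverse. Let $c$ be the sum of the coefficients, and draw $(A,B)$ in proportion to them. □

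## 4. The realization problem

In this section we construct a single route with a prescribed waiting time. Its first part multiplies small gaps by $e^{g(x)}$. Its second part converts small gaps into waiting.

Fix $g$, $c$ and the random pair $(A,B)$ of Lemma 2. Let $p$ and $R$ be positive integers, with $R$ large compared with $p$, and put

$$H=pR,\qquad \varphi(y)=\big(\min\{y,\,2H-y\}\big)^+ .$$

A *round* is a route designed at random, as follows.

1. Draw $(A,B)$. Define the *modules* $M_i=B$ for $1\le i\le p$ and $M_i=A$ for $p<i\le2p$.
2. Independently for $i=1,\dots,2p$, draw $a_i$ uniformly from the $R^2$ multiples of $1/R$ in $[iR,(i+1)R)$.
3. Take a delay line of length $R^4$ with $R^{12}$ workstations, the *spacer*. Insert $M_i$ at the point where the accumulated mean processing time of the spacer is $a_i$.

For the moment, give every spacer workstation two machines. Send two products through one round with initial gap $y$, and let $\Delta$ be the change of the gap.

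Let $V$ be the total processing time of both products in the modules. Its distribution does not depend on $R$, and $EV^3<\infty$. Let $\zeta$ be the largest absolute deviation of either product's accumulated spacer time from its mean. It is independent of the design and of the operations in the modules, and $E\zeta^2\le8\sigma^2R^{-4}$ by Doob's inequality.

The *nominal time* of a stage, for a product, is its starting time plus the mean spacer time preceding that stage. A product waits only while the other is processed in a module. Hence, for each product and each stage,

$$|\text{time of entering or leaving}-\text{nominal time}|\le Z:=V+\zeta+1. \tag{4.1}$$

**Lemma 3.** *There is a constant $C_0>0$, independent of $p$, such that for fixed $p$ and $\eta>0$, as $R\to\infty$,*

$$E\Delta=\frac{g(x)\varphi(y)}{cR^2}+o(1/R),\qquad E\Delta^2\le C_0\,p+o(1),$$

*uniformly in $y\ge\eta R$ and in $x$. The expectations include the random design.*

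**Proof.** The change $\Delta$ is the difference of the two total processing times plus $U=W_2-W_1$. The first term has mean 0 and variance at most a constant times $p$. It remains to find $EU$ and to show that $EU^2\to0$. Note that $|U|\le V$.

Condition on the data $\mathcal F$ consisting of $(A,B)$ and all processing times and labels in the modules. The event $\zeta>1/R$ has probability $O(R^{-2})$. Outside it, by (4.1), product 1 in $M_i$ can meet product 2 in $M_k$ only on the event

$$\mathcal E_{ik}=\{|y+a_k-a_i|\le2V+4\}.$$

Suppose $2V+4<\eta R$. Then $\mathcal E_{ik}$ is impossible for $i\le k$. For $i>k$ its probability is at most $(4V+9)/R$. Two different events of this kind occur together with probability at most $(4V+9)^2/R^2$, because one involves an index that the other does not.

If instead $2V+4\ge\eta R$, then $R\le(2V+4)/\eta$. In both cases

$$R\,P(U\ne0\mid\mathcal F)\le C(1+V),$$

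with $C$ independent of $R$ and $y$. This gives $EU^2\to0$. It also bounds $R\,|E(U\mid\mathcal F)|$ by the integrable variable $CV(1+V)$. By dominated convergence, we may therefore compute the asymptotics with $\mathcal F$ fixed.

Let $u_{ik}(s)$ be the value of $W_2-W_1$ when the products pass only through $M_i$ and $M_k$, starting at times 0 and $s$. This function is bounded and has compact support. It is determined by finitely many comparisons of affine functions of $s$, so it is piecewise linear and Riemann integrable.

In the absence of waiting, the products would enter these modules with offset

$$s_{ik}=y+a_k-a_i+d_{ik}+e_{ik},$$

where $d_{ik}$ is fixed by $\mathcal F$ and $|e_{ik}|\le2\zeta$. If $\zeta\le1/R$ and at most one event $\mathcal E_{ik}$ occurs, then

$$U=\sum_{i>k}u_{ik}(s_{ik}).$$

The remaining outcomes have probability $O(R^{-2})$, and both sides are bounded on them.

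For $i>k$, the difference $a_i-a_k$ equals a given multiple $t$ of $1/R$ with probability $R^{-2}\big(1-|t/R-(i-k)|\big)^+$. Comparing with upper and lower Riemann sums, which absorb the errors $|e_{ik}|\le 2/R$, we get uniformly in $y$

$$R\,E(U\mid\mathcal F)=\sum_{i>k}\big(1-|y/R-(i-k)|\big)^+\int u_{ik}(s)\,ds+o(1).$$

The expectation of the integral is $E\,b(M_i,M_k)$. This is $g(x)/c$ if $k\le p<i$, and otherwise it is 0 by (3.2).

The number of pairs $k\le p<i$ with $i-k=d$ is $(\min\{d,2p-d\})^+$. The weights above interpolate these numbers linearly, so their sum over such pairs is $\varphi(y)/R$. Hence $R\,EU=g(x)\varphi(y)/(cR)+o(1)$. □

Over about $cR^2$ rounds the drift is of order $pR$, while the fluctuation is of order $\sqrt p\,R$. For large $p$ the drift therefore prevails.

**Lemma 4.** *For every $\delta>0$ there are a fixed route and a rational $a>0$ with the following property. Under every allocation, the gap $Y(y)$ with which two products leave the route, having entered with gap $y$, satisfies*

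$$\Big|\int_0^\infty 2E\big(a-|Y(y)|\big)^+dy-a^2e^{-g(x)}\Big|\le\delta a^2 .$$

**Proof.** Choose an integer $\Gamma\ge\max_xe^{|g(x)|}$, and choose $0<\xi<1/(4\Gamma)$ with $12\Gamma^4\xi\le\delta$. Concatenate $T=\lceil cR^2\rceil$ independently designed rounds. They share the module workstations, but each has its own spacer. Write $g$ for $g(x)$, and $Z_t$ for the variable $Z$ of round $t$.

*Isolated rounds.* Put $Y_0=y$. Let $Y_t$ be the final gap when round $t$ is run in isolation from gap $Y_{t-1}$, with two machines at each spacer workstation. With the design random, this is a Markov chain whose steps obey Lemma 3.

Let $\bar y$ solve $\bar y'=g\varphi(\bar y)$ on $[0,1]$, with $\bar y(0)=y$. Then

$$y/\Gamma\le\bar y(s)\le\Gamma y,\qquad\text{and}\qquad \bar y(1)=e^gy\ \text{ if } y\le H/\Gamma. \tag{4.2}$$

Let $y\ge\xi H$, and stop the chain when it falls below $y/(2\Gamma)$. Apply Lemma 3 with $\eta=\xi p/(2\Gamma)$. Up to and including the stopping time,

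$$Y_t=y+\frac gT\sum_{s<t}\varphi(Y_s)+N_t+o(R).$$

Here $N_t$ is a martingale with $EN_T^2\le C_1H^2/p$ for large $R$, where $C_1=2cC_0$. The values $\bar y(t/T)$ satisfy the same relation without $N_t$.

Since $\varphi$ is 1-Lipschitz, Gronwall's inequality bounds $|Y_t-\bar y(t/T)|$ by $\Gamma(\max_t|N_t|+o(R))$. If $\max_t|N_t|\le\xi y/(2\Gamma)$ and $R$ is large, this bound is at most $\xi y$, and then by (4.2) the chain is never stopped. Doob's inequality gives

$$P\Big(\max_{t\le T}|Y_t-\bar y(t/T)|>\xi y\Big)\le\frac{4\Gamma^2C_1H^2}{p\,\xi^2y^2}. \tag{4.3}$$

*Choice of the design.* For a given outcome, call $y\ge\xi H$ *good* if either

(i) $y\le R^4/(4\Gamma)$, $\ \max_t|Y_t-\bar y(t/T)|\le\xi y$ and $\max_tZ_t\le\xi y$; or

(ii) $y>R^4/(4\Gamma)$ and $\sum_tZ_t\le\xi y$.

By (4.3), a union bound and Markov's inequality,

$$\int_{\xi H}^\infty P(y\text{ is not good})\,dy\le\frac{4\Gamma^2C_1H}{p\,\xi^3}+\frac T\xi E(Z-\xi^2H)^++\frac{4\Gamma T^2EZ^2}{\xi^2R^4}.$$

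For fixed $p$ the last two terms stay bounded as $R\to\infty$, because $T=O(R^2)$, $EV^3<\infty$ and $E\zeta^2=O(R^{-4})$.

Goodness depends on the allocation only through the $x_j$ of the workstations that can occur in modules. The number of such patterns is finite and independent of $p$ and $R$. Choose first $p$ and then $R$ so large that the integral, summed over all patterns, is at most $\xi H$.

This sum is an average over designs. So some design satisfies the same bound, with only the processing times and labels left random. Fix such a design.

*The true passage.* In case (i) we have $Y_{t-1}\ge 3y/(4\Gamma)>2Z_t$. By (4.1), product 1 leaves every stage of round $t$ before product 2 enters it. For large $R$ we also have

$$Y_{t-1}+(2p+1)R+2Z_t\le 2\Gamma y+(2p+1)R<R^4 .$$

So product 2 leaves the last module of round $t$ before product 1 leaves that round.

The isolated passages, put end to end, thus contain no meeting at a spacer workstation and no meeting between different rounds. They therefore form the true passage, whatever the numbers of machines in the spacers. Hence $Y(y)=Y_T$.

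In case (ii), run the whole route with two machines at each spacer workstation. Then (4.1) holds for the whole route, with $\sum_t Z_t$ in place of $Z$. Again product 1 leaves every stage before product 2 enters it, so the numbers of machines in the spacers are immaterial. Moreover $Y(y)\ge y-2\xi y\ge y/2$.

*Conclusion.* Put $a=H/(2\Gamma^2)$. For good $y\le H/\Gamma$, case (i) applies and $|Y(y)-e^gy|\le\xi y$. For good $y>H/\Gamma$, both $Y(y)$ and $e^gy$ exceed $a$.

Now $\int_0^\infty2(a-e^gy)^+dy=a^2e^{-g}$. The values $y<\xi H$ and the values that are not good each contribute at most $2a\xi H$ to the error. The good values contribute at most $\xi H^2$. The total is at most $3\xi H^2=12\Gamma^4\xi a^2\le\delta a^2$. □

We turn to the second part of the route. A *loop* visits two new workstations alternately, $\ell$ times each. The *slow* one has mean processing time $a/\ell$. The *fast* one has a smaller mean, chosen as follows: with probability at least $1-1/\ell$, the $2\ell$ fast operations of two products together take less time than the shortest of their slow operations. This is possible because $S>0$.

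**Lemma 5.** *Let two products enter a loop with gap $y$, and let $j$ be its slow workstation. As $\ell\to\infty$, they leave with gap $y+o(1)$, and*

$$W_1+W_2=2x_j(a-|y|)^++o(1).$$

*The errors tend to 0 in probability, uniformly in $y$.*

**Proof.** By symmetry assume $y\ge0$. We may restrict to the event in the definition of a loop. Processing and waiting at the fast workstation then total $o(1)$. By Kolmogorov's inequality, the first $i$ slow operations of either product take $ia/\ell+o(1)$, uniformly in $i\le\ell$. This settles the case $x_j=0$.

Let $x_j=1$. When product 2 arrives, product 1 has $(a-y)^++o(1)$ work left. From then until one of them finishes, their slow operations alternate, since each returns from the fast workstation during a single slow operation of the other.

Each product therefore waits $(a-y)^++o(1)$. Both have total processing time $a+o(1)$, so the gap changes by $o(1)$. □

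A loop thus creates waiting without disturbing the gap, and can be repeated as often as we like.

Given $n\ge1$ and $k\ge0$, call an allocation *admissible* if at most $k$ workstations other than $1,\dots,n$ have more than one machine. For a function $f$ on $\{0,1\}^n$, write $f(x)=f(x_1,\dots,x_n)$.

**Lemma 6.** *Let $G$ be non-exponential, and let $f:\{0,1\}^n\to(0,\infty)$, $k\ge0$ and $\delta>0$ be given. Put $\theta_1=\dots=\theta_n=1$. There is a route, the front, with the following property. For every sufficiently large $\kappa$ it can be continued on new workstations so that the resulting single-product network satisfies*

$$|q(m)-\kappa f(x)|\le\delta\kappa f(x)\quad\text{for all admissible } m .$$

**Proof.** Add workstations $n+1,\dots,n+k+1$ with $\theta_j=1$, and put

$$g(x)=\log\frac{f(0)}{f(x)}\cdot\Big(1-\prod_{j=n+1}^{n+k+1}(1-x_j)\Big).$$

The two factors can be written as multilinear polynomials in disjoint sets of variables, and both vanish at 0. So $g$ has no terms of degree 0 or 1. For admissible $m$ the second factor equals 1, and $e^{-g(x)}=f(x)/f(0)$.

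Take as the front the route of Lemma 4 for this $g$, with accuracy $\delta'$. Append $N=\lfloor\kappa f(0)/a^2\rfloor$ loops. By (3.1), waiting in the front contributes to $q$ an amount bounded independently of $N$ and $\ell$.

Let $N'$ be the number of loops whose slow workstation has one machine, so that $N-k\le N'\le N$. By Lemma 5, as $\ell\to\infty$, the total waiting time in the loops tends in probability to $2N'(a-|Y(y)|)^+$.

The third moment of $X$ stays bounded as $\ell\to\infty$. By (3.1), these waiting times are therefore uniformly integrable, and their means are at most a constant times $1/(1+y^2)$. So we may take expectations and integrate over $y$. Lemma 4 gives

$$\Big|\lim_{\ell\to\infty}q(m)/\kappa-f(x)\Big|\le\delta'f(0)+O(1/\kappa).$$

The number of workstations does not depend on $\ell$, so only finitely many patterns $x$ are involved. Choose $\delta'$ small, then $\kappa$ large, and then $\ell$ large. □

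We can now prove the main result.

**Theorem 1.** *Let $G$ be a non-exponential distribution on $(0,\infty)$ with mean 1 and finite third moment. Let $f:\{0,1\}^n\to(0,\infty)$, $k\ge0$ and $\delta>0$ be arbitrary. There are a lightly loaded $G$-network with one product type, and a constant $C>0$, such that*

$$(1-\delta)\,Cf(x)\le Q(m)\le(1+\delta)\,Cf(x)\quad\text{for all admissible } m .$$

**Proof.** Apply Lemma 6 with $\delta/2$, and put $C=\lambda^2\kappa$. By Lemma 1 the assertion holds for every sufficiently small rational $\lambda>0$. □

In particular, consider the $2^n$ ways of giving a second machine to some of $n$ workstations. Every strict ranking of these is the ranking by WIP in some $G$-network.

**Corollary 1.** *Let $G$ be as in Theorem 1 and let $K\ge2$. In some lightly loaded single-product $G$-network, a second machine at workstation 1 multiplies the mean waiting time by more than $K$, and $L$ is not convex in $m_1$.*

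**Proof.** Take $n=1$, $k=0$, $\delta=0.1$, $f(1)=1$ and $f(0)=2K$. Write $Q_i=Q(i,1,\dots,1)$. Then $Q_1\le1.1C$, $Q_2\ge1.8KC$ and $Q_3\le2.2KC$. Hence $Q_2>KQ_1$ and $Q_1+Q_3<2Q_2$. □

## 5. The server allocation and reallocation problems

In a lightly loaded network the smallest stable allocation is $(1,\dots,1)$. We use the cost function $F(m)=\sum_j(m_j-1)$, the number of extra machines. The two problems are

$$\text{(SA)}\qquad\text{minimize } F(m)\quad\text{subject to } L(m)\le W_{\mathrm T},$$

$$\text{(SR)}\qquad\text{minimize } L(m)\quad\text{subject to } F(m)=F_0 .$$

An allocation is *dominated* if another one has no larger $F$ and no larger $L$, with at least one of the two strictly smaller. For our cost function, both algorithms of Boxma et al. (1990) correspond to the following rule, which we apply to the exact WIP.

**Algorithm 1**

1. Put $c^0=(1,\dots,1)$.
2. For $t=0,1,\dots$, obtain $c^{t+1}$ from $c^t$ by adding one machine so that $L(c^{t+1})$ is smallest.
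3. For (SA), return the first $c^t$ with $L(c^t)\le W_{\mathrm T}$. For (SR), return $c^{F_0}$.

**Theorem 2.** *Let $G$ be as in Theorem 1 and let $K\ge2$ be an integer. There is a lightly loaded single-product $G$-network with an allocation $m^*$ such that $F(m^*)=2$ and*

$$Q(c^0)>Q(c^1)>\dots>Q(c^K)>K\,Q(m^*).$$

**Proof.** Apply Theorem 1 with $n=K+2$, $k=1$ and $\delta=0.1$. If $x_1=x_2=0$, put $f(x)=2^{-K}/(2K)$. Otherwise put $f(x)=2^{-t}$, where $t$ is the number of zeros among $x_3,\dots,x_n$.

Suppose that $t<K$ and that the extra machines of $c^t$ stand at $t$ different workstations among $3,\dots,n$. Then $Q(c^t)\ge0.9\cdot2^{-t}C$. A machine at a further one of these workstations gives $Q\le0.55\cdot2^{-t}C$. Every other move is admissible and leaves $f$ unchanged, so it gives $Q\ge0.9\cdot2^{-t}C$.

By induction, the algorithm uses workstations $3,\dots,n$ in its first $K$ steps, and $Q$ decreases at each step. Let $m^*$ have a second machine at workstations 1 and 2 only. Then

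$$K\,Q(m^*)\le0.55\cdot2^{-K}C<Q(c^K). \qquad\square$$

Thus $c^2,\dots,c^K$ are all dominated. For (SR) with $F_0=2$, the algorithm misses the minimal waiting time by more than a factor $K$. For (SA) with $W_{\mathrm T}=L(m^*)$, it buys more than $K$ machines where two suffice.

**Corollary 2.** *For a distribution $G$ on $(0,\infty)$ with mean 1 and finite third moment, the following are equivalent. Statements (ii)–(v) refer to all lightly loaded $G$-networks.*

(i) *$G$ is exponential.*

(ii) *$L$ is non-increasing in each $m_j$.*

(iii) *$L$ is convex in each $m_j$.*

(iv) *Algorithm 1 generates only undominated allocations.*

(v) *Algorithm 1 solves (SR).*

**Proof.** Under (i), $L$ is a sum of M/M/$m_j$ mean queue lengths (Kelly, 1979), each decreasing and convex in $m_j$ (Dyer and Proll, 1977). Statements (iv) and (v) are then Theorems 1 and 3 of Boxma et al. (1990). If (i) fails, Corollary 1 and Theorem 2 contradict (ii)–(v). □

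Finally, we show that no other efficient method has a constant-factor guarantee, even if it may exceed both the budget and the target.

**Theorem 3.** *Fix $G$ as in Theorem 1, and fix $K\ge1$. Unless P = NP, no polynomial-time algorithm performs the following task. The input is a lightly loaded multi-product $G$-network and numbers $n$ and $w$, such that some allocation has $F(m)=n$ and $Q(m)\le w$. The output must be an allocation with $F(m)\le Kn$ and $Q(m)\le Kw$. This holds even if all numerators and denominators are written in unary.*

**Proof.** We use a result of Feige (1998). Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\varepsilon$ of the clauses.

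Put $k=\lceil2K/\varepsilon\rceil$. For each of the eight sign patterns of a clause, define $f$ on $\{0,1\}^3$ to be $20K/\varepsilon$ at the violating assignment and 1 elsewhere. Apply Lemma 6 with $\delta=1/2$.

Let $\gamma$ bound the second moments of the total processing times of the eight fronts. Continue all eight fronts using one sufficiently large integer $\kappa\ge24\gamma$. The eight resulting routes are finite objects that do not depend on the formula.

Given a formula with $n$ variables and $d=5n/3$ clauses, create one workstation for each variable. For each clause create a product type with arrival rate $\lambda/d$. Its route is a copy of the appropriate one of the eight. The three designated workstations of the copy are those of the clause's variables, and all its other workstations are private.

Let $q_i(m)$ be the value of $q$ for route $i$ alone. Products of different types can meet only in their fronts, and only if their clauses share a variable. There are at most $12d$ such ordered pairs of types. By (3.1), applied to the fronts, each pair contributes at most $2\gamma/d^2$ to $q$. Hence

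$$0\le q(m)-d^{-2}\sum_iq_i(m)\le\kappa/d .$$

Take $\lambda=1/(C_2d)$, with a constant integer $C_2$ so large that $\rho\le1/2$ and $27\lambda EX^3\le\kappa/(2d)$. Put $u=\lambda^2\kappa/d$ and $w=3u$. The instance has polynomial size in unary, and by Lemma 1,

$$-\frac12\le\frac{Q(m)}u-\frac1d\sum_i\frac{q_i(m)}\kappa\le\frac32 . \tag{5.1}$$

Suppose that $x$ satisfies the formula. Give a second machine to each variable workstation with $x_j=0$, and put the rest of the $n$ extra machines at one private workstation. This allocation is admissible for every route. So $q_i\le3\kappa/2$ for all $i$, and $Q\le w$ by (5.1).

Conversely, let $F(m)\le Kn$, and suppose that the assignment $x$ defined by $m$ violates at least $\varepsilon d$ clauses. The allocation is inadmissible for at most $Kn/(k+1)\le\varepsilon d/2$ routes. So at least $\varepsilon d/2$ routes have $q_i\ge10K\kappa/\varepsilon$. By (5.1),

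$$Q(m)\ge(5K-\tfrac12)\,u>Kw .$$

For a satisfiable formula, an algorithm for the task would therefore produce an assignment that violates fewer than $\varepsilon d$ clauses. Checking this distinguishes the two cases of Feige's result. □

In particular, unless P = NP, neither the number of extra machines in (SA) nor the mean waiting time in (SR) can be approximated within a constant factor in polynomial time. For exponential $G$ and the same cost function, Algorithm 1 solves both problems exactly.

## 6. Conclusions and suggestions for further research

For isolated workstations, marginal analysis is valid whatever the processing time distribution. For networks that allow revisits, we have shown that its validity characterizes the exponential distribution among positive distributions with finite third moment. For every other such distribution, a worst-case guarantee on waiting time requires restrictions on the routes or the traffic. Closeness to the exponential distribution is not enough.

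Our construction relies on many revisits. It would be useful to know what guarantee marginal analysis retains on routes of bounded length, and whether the WIP of a simple flow line is always convex in each $m_j$.

In our networks waiting is a small part of the lead time, so we have not obtained large ratios for the total WIP. For constant processing times such ratios are easy to find. Let one product, with rate $r<1$, visit workstations 1 and 2. Let another, with rate $1/2$, visit only workstation 3, and let every operation take one time unit.

A second machine at only one of workstations 1 and 2 leaves the departure times from the line unchanged (Friedman, 1965). With two extra machines, Algorithm 1 therefore returns $(1,1,3)$. Its WIP tends to infinity as $r\to1$, while that of $(2,2,1)$ stays bounded. We do not know whether an unbounded ratio for the total WIP occurs for every non-exponential distribution.
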